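\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*),topsep=2pt}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\Hi}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathcal E}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Graph splitting methods:\\ Exact oracle complexity and optimality of the complete graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

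\begin{document}
\maketitle

\begin{abstract}
For all $n$ and $N$, we determine the best worst-case error that a deterministic method can reach with $N$ projections onto $n$ convex sets, both with and without linear regularity. The result without regularity extends to sums of $n$ maximally monotone operators. In each setting, subspaces are the worst case and the cyclic order is the best one. Without regularity, the graph splitting method of the complete graph, suitably started, stopped and averaged, is within $3n/2$ resolvent evaluations of the optimum. For subspaces with Friedrichs number $c$, the optimal linear rate per projection is the root $q\in(0,1)$ of $\frac{(1+q)(1-q^n)}{(1-q)(1+q^n)}=1+(n-1)c$. A one-parameter deformation of the complete graph method attains this rate globally on all convex sets with the same regularity constant.
\end{abstract}

\section{Introduction}

Let $A_1,\ldots,A_n$ be maximally monotone operators on a real Hilbert space $\Hi$, where $n\geq2$. We study the problem
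\begin{equation}\tag{P}\label{eq:P}
\text{find }x\in\Hi\text{ with }0\in A_1(x)+\cdots+A_n(x),
\end{equation}
when each operator can be accessed only through its own resolvent. If $A_i$ is the normal cone of a closed convex set $C_i$, the resolvents are projections and \eqref{eq:P} asks for a point of $C:=C_1\cap\cdots\cap C_n$.

Many algorithms are available for this task. The Douglas--Rachford method~\cite{LM} covers $n=2$, and the schemes of Ryu~\cite{Ryu} and of Malitsky and Tam~\cite{MT} handle more operators. Bredies, Chenchene and Naldi~\cite{BCN} placed all of them in one family indexed by graphs. For linear subspaces, Arag\'on-Artacho, Bauschke, Campoy and L\'opez-Pastor~\cite{ABCL} proved that every member of the family converges strongly, and that it computes the projection onto $C$ of an explicit combination of the starting points. Since all these methods solve the same problem, one wants to know which is fastest, and whether something outside the family is faster still.

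For two subspaces with Friedrichs angle $\theta_F$, much is known. The Douglas--Rachford method has rate $\cos\theta_F$~\cite{BBNPW}. Tuned relaxations reach $(1-\sin\theta_F)/(1+\sin\theta_F)$~\cite{FG,AC}, which is Young's rate for successive overrelaxation~\cite{Young}. Exact oracle bounds for a pair of subspaces are studied in~\cite{Exchange}, with a precedent in Nemirovsky's work on linear equations~\cite{Nem}.

For $n\geq3$, the available results are of two kinds. Some concern a given algorithm: cyclic projections~\cite{BGM}, simultaneous projections~\cite{RZ}, or the best relaxation parameter for a fixed graph~\cite{relax}. Others hold up to constant factors, such as the bounds of Woodworth and Srebro~\cite{WS} for sums of convex functions. The experiments in~\cite{num} favour the complete graph when $n$ is large, and that paper asks for a rate in terms of the Friedrichs number. Exact complexities are known for one smooth convex function~\cite{Drori} and for one monotone operator~\cite{ParkRyu}, but we know of none for three or more sets.

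In this work we find the optimum over \emph{all} deterministic methods. These may use unlimited memory and nonlinear operations, and may choose adaptively which operator to call next. If $C$ is at distance at most $R$ from the starting point, the best bound on $\sum_i d^2(\widehat x,C_i)$ that can be guaranteed for the output $\widehat x$ after $N$ projections is exactly
\[
\frac{R^2}{D_N^2},\qquad\text{where}\quad N-n+1\leq\sqrt{\frac{n(n^2-1)}{12}}\,D_N\leq N+\frac n2
\]
and $D_N$ is the value of a convex program in $N+1$ real variables (Theorem~\ref{th:main1}). The same number is optimal for the natural gap estimate in the general problem~\eqref{eq:P}. The complete graph method with relaxation parameter $2$ attains it up to $3n/2$ evaluations (Corollary~\ref{cor:complete}).

Under the regularity condition $\sum_i d^2(\cdot,C_i)\geq\mu\,d^2(\cdot,C)$, a second convex program gives the exact optimal relative error (Theorem~\ref{th:main2}). This error is of exact order $q^N$, where
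\begin{equation}\label{eq:q}
\frac{(1+q)(1-q^n)}{(1-q)(1+q^n)}=n-\mu .
\end{equation}
For subspaces with Friedrichs number $c$, the right-hand side is $1+(n-1)c$. The rate $q$ is attained on convex sets by a three-line stationary iteration (Theorem~\ref{th:stationary}). That iteration becomes the method of cyclic projections as $q\to0$ and the complete graph method as $q\to1$.

The proofs have two ingredients. First, a nondecreasing real sequence that satisfies one quadratic inequality on every $n$ consecutive terms generates a splitting method, each step of which is a reflection. Second, a rearrangement argument extracts such a sequence from an arbitrary order of evaluations. Convex duality then shows that the upper and lower bounds agree. We use the classical resisting oracle technique~\cite{Nem}, and we take from~\cite{WS} the idea of letting the hard instance depend on the order of the queries. Turning the dual of a lower bound into an algorithm built from isometries is familiar in quantum query complexity, see~\cite{BY}.

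Section~\ref{sec:2} fixes the notation and introduces the two programs. The optimal methods are constructed in Section~\ref{sec:3}, and Section~\ref{sec:4} proves the matching lower bounds on subspaces. Section~\ref{sec:5} treats the complete graph and its stationary deformation. Section~\ref{sec:6} contains the conclusions.

\section{Preliminaries}\label{sec:2}

Elements of $\R^n$ and $\Hi^n$ are written in bold, and $\bm1$ is a vector of ones. Real matrices act on $\Hi^d$ blockwise. For $\bm\xi\in\R^d$ and $x\in\Hi$ we put $\bm\xi x:=(\xi_1x,\ldots,\xi_dx)$. A symmetric matrix $Q$ is identified with the form $Q(\bm X):=\sum_{j,k}Q_{jk}\ip{X_j}{X_k}$, on $\R^d$ as well as on $\Hi^d$. For an integer $t$, we let $[t]\in\{1,\ldots,n\}$ be its residue modulo~$n$.

\subsection{Splitting methods}

We follow~\cite{BC} for convex analysis. The resolvent of $A$ is $J_A:=(\Id+A)^{-1}$, and $P_C$, $N_C$ and $d(\cdot,C)$ are the projection, the normal cone and the distance function of $C$. The Moreau envelope of $f$ is $e_\lambda f:=\inf_z\{f(z)+\norm{\cdot-z}^2/(2\lambda)\}$. A starting point $x_0\in\Hi$ is fixed throughout.

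\begin{definition}
An \emph{$N$-query method} selects, for $t=1,\ldots,N$, an index $i_t$, a stepsize $\tau_t>0$ and a point $y_t\in\Hi$, and receives $x_t:=J_{\tau_tA_{i_t}}(y_t)$. It then returns a point $\widehat x\in\Hi$. Each selection, including that of $\widehat x$, is an arbitrary function of the answers received so far. We call $(i_1,\ldots,i_N)$ the \emph{order}. It is \emph{prescribed} if it does not depend on the answers.
\end{definition}

Every graph splitting method is of this type. The method of the complete graph~\cite{BCN,FB,ABCL}, applied to $\tau A_1,\ldots,\tau A_n$ with relaxation parameter $\theta$, reads
\begin{equation}\label{eq:complete}
x_i^{k+1}=J_{\frac{\tau}{n-1}A_i}\bigg(\frac{(Z\bm v^k)_i+2\sum_{h<i}x_h^{k+1}}{n-1}\bigg),\qquad
\bm v^{k+1}=\bm v^k-\theta Z^*\bm x^{k+1},
\end{equation}
where $Z\in\R^{n\times(n-1)}$ satisfies $ZZ^*=nI-\bm1\bm1^*$.

We need a theorem of the alternative and Opial's lemma.

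\begin{fact}[\cite{FGH}]\label{fact:alt}
Let $\varphi_1,\ldots,\varphi_N$ be real convex functions on a nonempty convex set, and suppose that $\max_t\varphi_t\geq0$ on this set. Then $\sum_tp_t\varphi_t\geq0$ on it for some probability vector $p$.
\end{fact}

\begin{fact}[{\cite[Lemma 2.47]{BC}}]\label{fact:opial}
Let $C\subseteq\Hi$ be nonempty. If $(\norm{z_t-x})_t$ converges for each $x\in C$ and all weak sequential cluster points of $(z_t)_t$ lie in $C$, then $(z_t)_t$ converges weakly to a point of $C$.
\end{fact}

\subsection{Linear regularity and the Friedrichs number}

The following is a quantitative form of linear regularity~\cite{BB}.

\begin{definition}
Let $0<\mu<n-1$. Closed convex sets $C_1,\ldots,C_n$ with intersection $C\neq\emptyset$ are \emph{$\mu$-regular} if $\sum_id^2(x,C_i)\geq\mu\,d^2(x,C)$ for all $x\in\Hi$.
\end{definition}

Let $0<c<1$. Closed linear subspaces $C_i$ have \emph{Friedrichs number}~\cite{BGM} at most $c$ when
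\[
\Big\lVert\sum_iu_i\Big\rVert^2\leq\big(1+(n-1)c\big)\sum_i\norm{u_i}^2\quad\text{for all }u_i\in C_i\cap C^\perp.
\]
Passing to the adjoint, this says that $\sum_i\norm{P_{C_i}x}^2\leq(1+(n-1)c)\norm x^2$ on $C^\perp$. Hence it is equivalent to $\mu$-regularity with $\mu=(n-1)(1-c)$.

With $q=e^{-2h}$, the left-hand side of~\eqref{eq:q} equals $\tanh(nh)/\tanh h$. Its logarithmic derivative is $2n/\sinh(2nh)-2/\sinh(2h)<0$, so it decreases from $n$ to $1$. Thus~\eqref{eq:q} defines a decreasing bijection $\mu\mapsto q_n(\mu)$ from $(0,n-1)$ onto $(0,1)$. Summing a geometric series, we can rewrite~\eqref{eq:q} as
\begin{equation}\label{eq:rho}
\sum_{k=1}^n\rho_k^2=\frac1{n-\mu},\qquad\text{where}\quad\rho_k:=\frac{(1-q)q^{k-1}}{1-q^n}\quad\text{and}\quad\sum_{k=1}^n\rho_k=1.
\end{equation}

\subsection{Two extremal problems}

For $0\leq\mu<n-1$ we write $\Lambda:=n-\mu\in(1,n]$ and define, on $\R^n$ and on $\Hi^n$,
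\begin{equation}\label{eq:B}
B_\mu(\bm\sigma):=\sum_i\norm{\sigma_i}^2-\frac1\Lambda\Big\lVert\sum_i\sigma_i\Big\rVert^2
=\min_a\Big\{\sum_i\norm{\sigma_i-a}^2-\mu\norm a^2\Big\}.
\end{equation}
The minimum is attained at $a=\Lambda^{-1}\sum_i\sigma_i$. Note that $nB_0(\bm\sigma)=\sum_{i<j}\norm{\sigma_i-\sigma_j}^2$ is the Laplacian form of the complete graph, while $B_\mu$ is indefinite for $\mu>0$.

Let $\K:=\{s\in\R^N:0\leq s_1\leq\cdots\leq s_N\}$, with the convention $s_t:=0$ for $t\leq0$. The \emph{window} $\bm s_t\in\R^n$ lists $s_{t-n+1},\ldots,s_t$, with $s_r$ in position $[r]$. In particular $\bm s_0=0$, and $\bm s_t$ can differ from $\bm s_{t-1}$ only in position $[t]$.

\begin{definition}\label{def:programs}
Let $\mathcal S(\mu):=\{s\in\K:B_\mu(\bm s_t)\leq1\text{ for }t=1,\ldots,N\}$. A pair $(s,D)$ with $D>0$ is \emph{feasible} if $s\in\mathcal S(0)$, $s_N\leq D$ and $\norm{\bm s_N-D\bm1}\leq1$. We set
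\[
D_N:=\max\{D:(s,D)\text{ is feasible}\},\qquad
\Omega_N(\mu):=\max_{s\in\mathcal S(\mu)}\sqrt{1-B_\mu(\bm s_N)}.
\]
\end{definition}

The coefficient of $s_t^2$ in $B_\mu(\bm s_t)$ is $1-1/\Lambda>0$. Hence $\mathcal S(\mu)$ is compact, by induction on $t$, and both maxima exist. The choice $s=0$ gives $D_N>0$ and $\Omega_N(\mu)\geq1$. The first program is convex. The second is convex in the variables $(s_1^2,\ldots,s_N^2)\in\K$, because $(\sum_i\sqrt{u_i})^2$ is a concave function of $u\geq0$.

\begin{proposition}\label{prop:D}
Let $\kappa:=\sqrt{12/(n(n^2-1))}$. Then $\kappa(N-n+1)\leq D_N\leq\kappa(N+n/2)$. If $T:=N-n+1\geq1$, a feasible pair is given by
\begin{equation}\label{eq:linear}
s_t=\kappa\min\{t,T\}\quad(t\geq1),\qquad D=\kappa T.
\end{equation}
\end{proposition}

\begin{proof}
The form $B_0$ takes the value $\kappa^{-2}$ on $n$ consecutive integers. Each window of~\eqref{eq:linear} is the image of such integers under a $\kappa$-Lipschitz map, so $s\in\mathcal S(0)$. Since $\bm s_N=D\bm1$, the pair is feasible and the lower bound follows.

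For the upper bound, let $(s,D)$ be feasible. The weights $\phi_k:=\kappa^2k(n-k)/2$, $0\leq k\leq n$, add up to one. The differences $\phi_k-\phi_{k-1}=\kappa^2(n+1-2k)/2$, $1\leq k\leq n$, form a vector with sum zero and norm $\kappa$. Therefore $\Phi_t:=\sum_{k=1}^{n-1}\phi_ks_{t+1-k}$ satisfies
\[
\Phi_t-\Phi_{t-1}=\sum_{k=1}^n(\phi_k-\phi_{k-1})s_{t+1-k}\leq\kappa\sqrt{B_0(\bm s_t)}\leq\kappa,
\]
and $\Phi_N\leq\kappa N$. Finally, $D-\Phi_N=\sum_{k=1}^{n-1}\phi_k(D-s_{N+1-k})\leq\norm\phi\leq(\max_k\phi_k)^{1/2}\leq\kappa n/2$.
\end{proof}

\section{Splitting methods generated by sequences}\label{sec:3}

In this section we attach a method to each $s\in\mathcal S(\mu)$. Its error is controlled by the objective values in Definition~\ref{def:programs}.

\subsection{Description of the algorithm}

Each step rests on the following identity, in which $Q$ may be indefinite.

\begin{lemma}[Reflection identity]\label{lem:reflect}
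Let $Q$ be a symmetric matrix of order $d$. Let $\bm\xi,\bm\xi'\in\R^d$ satisfy $Q(\bm\xi)=Q(\bm\xi')$ and $Q(\bm h)>0$, where $\bm h:=\bm\xi'-\bm\xi$. Given $\bm X\in\Hi^d$, put
\begin{equation}\label{eq:y}
y:=-\frac{2\,\bm h^*Q\bm X}{Q(\bm h)}=\frac{\bm h^*Q\bm X}{\bm h^*Q\bm\xi}.
\end{equation}
Then, for all $x,x'\in\Hi$,
\[
Q(\bm X+\bm hx'-\bm\xi'x)=Q(\bm X-\bm\xi x)-Q(\bm h)\ip{y-x'}{x'-x}.
\]
\end{lemma}

\begin{proof}
From $Q(\bm\xi+\bm h)=Q(\bm\xi)$ we get $2\bm h^*Q\bm\xi=-Q(\bm h)$. This gives the second equality in~\eqref{eq:y}, and also $2\bm h^*Q(\bm X-\bm\xi x)=Q(\bm h)(x-y)$. Now expand $Q$ at $(\bm X-\bm\xi x)+\bm h(x'-x)$.
\end{proof}

Given $s\in\mathcal S(\mu)$, define
\[
\omega_t:=\sqrt{1-B_\mu(\bm s_t)},\quad\ell_t:=s_t-s_{t-n},\quad\eta_t:=\omega_t-\omega_{t-1},\quad\nu_t:=(1-1/\Lambda)\ell_t^2+\eta_t^2 .
\]
These numbers are the coefficients of Algorithm~\ref{alg:1}. Steps with $\ell_t=0$ are skipped, and they are omitted from all sums below.

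\begin{algorithm}[ht]
\caption{Splitting method generated by $s\in\mathcal S(\mu)$}\label{alg:1}
\begin{algorithmic}[1]
\State \textbf{let:} $\gamma>0$, $S_1=\cdots=S_n=0$ and $W=x_0$.
\For{$t=1,\ldots,N$ with $\ell_t>0$}
\State $y_t=-\frac2{\nu_t}\Big(\ell_t\big(S_{[t]}-\frac1\Lambda\sum_{j=1}^nS_j\big)+\eta_tW\Big)$
\State $x_t=J_{\tau_tA_{[t]}}(y_t)$, where $\tau_t=2\gamma\ell_t/\nu_t$
\State $S_{[t]}\gets S_{[t]}+\ell_tx_t$ and $W\gets W+\eta_tx_t$
\EndFor
\end{algorithmic}
\end{algorithm}

From now on $(\bm S,W)$ denotes the final state and $\bm m:=\bm s_N$. Thus
\begin{equation}\label{eq:S}
S_i=\sum_{[t]=i}\ell_tx_t\qquad\text{and}\qquad m_i=\sum_{[t]=i}\ell_t .
\end{equation}

\begin{proposition}\label{prop:energy}
Let $a_t:=(y_t-x_t)/\tau_t\in A_{[t]}(x_t)$. For every $x\in\Hi$,
\begin{equation}\label{eq:energy}
B_\mu(\bm S-\bm mx)+\norm{W-\omega_Nx}^2+2\gamma\sum_t\ell_t\ip{a_t}{x_t-x}=\norm{x_0-x}^2 .
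\end{equation}
Moreover, each $y_t$ is an affine combination of $x_0$ and the earlier answers.
\end{proposition}

\begin{proof}
Let $Q(\bm\sigma,w):=B_\mu(\bm\sigma)+\norm w^2$ and $\bm\xi_t:=(\bm s_t,\omega_t)$. Then $Q(\bm\xi_t)=1$ for all $t$, and $\bm h_t:=\bm\xi_t-\bm\xi_{t-1}$ has $Q(\bm h_t)=\nu_t$. It vanishes if $\ell_t=0$. The state starts at $\bm\xi_0x_0$, line~3 is~\eqref{eq:y}, and line~5 adds $\bm h_tx_t$ to the state. Summing the identity of Lemma~\ref{lem:reflect} over $t$, with $x'=x_t$ and $\nu_t\tau_t=2\gamma\ell_t$, gives~\eqref{eq:energy}. The state before step $t$ is $\bm\xi_0x_0+\sum_{r<t}\bm h_rx_r$, and its coefficients add up to $\bm\xi_{t-1}$. So the last claim follows from the second expression in~\eqref{eq:y}.
\end{proof}

\subsection{Error bounds}

Let $(s,D)$ be feasible and let $\overline m\leq D$ be the mean of the entries of $\bm m$. Since $B_0(\bm m)+n(D-\overline m)^2=\norm{\bm m-D\bm1}^2\leq1$, we can write $\sqrt n\,(D-\overline m)=\zeta\omega_N$ with $\zeta\in[0,1]$.

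\begin{theorem}[Bounds without regularity]\label{th:upper1}
Let $(s,D)$ be feasible and $\lambda>0$. Run Algorithm~\ref{alg:1} with $\mu=0$ and $\gamma=\lambda D$, and return
\[
\widehat x:=\frac1D\Big(\frac1n\sum_iS_i+\frac\zeta{\sqrt n}W\Big).
\]
Then the following hold.
\begin{enumerate}
\item For all $x\in\Hi$ and $b_i\in A_i(x)$,
\[
\Big\langle\sum_ib_i,\widehat x-x\Big\rangle-\frac\lambda2\sum_i\norm{b_i}^2\leq\frac{\norm{x_0-x}^2}{2\lambda D^2}.
\]
\item If $A_i=\partial f_i$, with $f_i$ proper, lower semicontinuous and convex, then for all $x\in\Hi$,
\[
\sum_ie_\lambda f_i(\widehat x)-\sum_if_i(x)\leq\frac{\norm{x_0-x}^2}{2\lambda D^2}.
\]
\item If $A_i=N_{C_i}$ and $C\neq\emptyset$, then $\sum_id^2(\widehat x,C_i)\leq d^2(x_0,C)/D^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $x$. Put $\bm\sigma:=\bm S-\bm mx$, let $\overline\sigma$ be the mean of its entries, and set $z_i:=x+\sigma_i/D$. By the choice of $\zeta$,
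\[
D(\widehat x-z_i)=\overline\sigma-\sigma_i+\frac\zeta{\sqrt n}(W-\omega_Nx).
\]
Hence $D^2\sum_i\norm{\widehat x-z_i}^2=B_0(\bm\sigma)+\zeta^2\norm{W-\omega_Nx}^2$, and~\eqref{eq:energy} yields
\begin{equation}\label{eq:master}
\sum_i\bigg(\frac{\norm{\widehat x-z_i}^2}{2\lambda}+\sum_{[t]=i}\frac{\ell_t}D\ip{a_t}{x_t-x}\bigg)\leq\frac{\norm{x_0-x}^2}{2\lambda D^2}.
\end{equation}

(i): By monotonicity and~\eqref{eq:S}, the inner sum is at least $\ip{b_i}{z_i-x}$. It remains to use $\norm{\widehat x-z_i}^2/(2\lambda)\geq\ip{b_i}{\widehat x-z_i}-\lambda\norm{b_i}^2/2$.

(ii): We may assume that all $f_i(x)$ are finite. As $m_i\leq D$, the expression $z_i=(1-m_i/D)x+\sum_{[t]=i}(\ell_t/D)x_t$ is a convex combination. Since $\ip{a_t}{x_t-x}\geq f_i(x_t)-f_i(x)$ when $[t]=i$, the inner sum in~\eqref{eq:master} is at least $f_i(z_i)-f_i(x)$.

(iii): Apply (ii) to the indicator functions, with $x=P_C(x_0)$.
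\end{proof}

When $\sum_iA_i$ is maximally monotone, a point $\widehat x$ solves~\eqref{eq:P} if and only if $\ip{\sum_ib_i}{\widehat x-x}\leq0$ for all $x$ and all $b_i\in A_i(x)$. Assertion (i) bounds the violation of these inequalities.

For $\mu>0$, the first term of~\eqref{eq:energy} may be negative. Regularity makes it nonnegative at a suitable point of $C$.

\begin{lemma}\label{lem:positive}
Let $C_1,\ldots,C_n$ be $\mu$-regular, let $z_i\in C_i$, and let $m_i\geq0$ with $M:=\sum_im_i>0$. Put $x:=P_C(M^{-1}\sum_im_iz_i)$ and $\sigma_i:=m_i(z_i-x)$. Then $B_\mu(\bm\sigma)\geq0$.
\end{lemma}

\begin{proof}
The vector $a:=\Lambda^{-1}\sum_i\sigma_i$ belongs to $N_C(x)$, so $d(x+\varepsilon a,C)=\varepsilon\norm a$ for $\varepsilon>0$. For small $\varepsilon$ we have $x+\varepsilon\sigma_i\in C_i$, and thus $d(x+\varepsilon a,C_i)\leq\varepsilon\norm{\sigma_i-a}$. Regularity gives $\sum_i\norm{\sigma_i-a}^2\geq\mu\norm a^2$. Since $a$ attains the minimum in~\eqref{eq:B}, this is the claim.
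\end{proof}

\begin{theorem}[Bound under linear regularity]\label{th:upper2}
Let $C_1,\ldots,C_n$ be $\mu$-regular and let $s$ attain $\Omega_N(\mu)$. Run Algorithm~\ref{alg:1} with $A_i=N_{C_i}$ and return $\widehat x:=W/\omega_N$. Then there is $x\in C$ such that
\[
\norm{\widehat x-x}\leq\frac{\norm{x_0-x}}{\Omega_N(\mu)}.
\]
If the sets are affine subspaces, this holds with $x=P_C(x_0)$.
\end{theorem}

\begin{proof}
The case $s=0$ is trivial. Otherwise, \eqref{eq:S} gives $S_i=m_iz_i$ with $z_i\in C_i$. Take $x$ from Lemma~\ref{lem:positive}. The first and third terms of~\eqref{eq:energy} are then nonnegative, and $\omega_N=\Omega_N(\mu)$, which proves the estimate.

For affine subspaces, $P_C$ is an affine map with $P_CP_{C_i}=P_C$. The last claim of Proposition~\ref{prop:energy} then gives $P_C(x_t)=P_C(x_0)$ by induction. Hence $x=P_C(x_0)$.
\end{proof}

\section{The case of subspaces}\label{sec:4}

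We now show that no method can improve on Theorems~\ref{th:upper1} and~\ref{th:upper2}, even for subspaces. In this section we assume that $\dim\Hi\geq2N+2$.

\subsection{The subspaces associated with an order}

Fix a probability vector $p\in\R^N$ with positive entries. Let $X$ be $\R^N$ with the inner product $\ip g{g'}_p:=\sum_tp_tg_tg'_t$. To an order $(i_1,\ldots,i_N)$ we associate the subspaces
\[
U_i:=\{g\in X:g_t=g_{t-1}\text{ whenever }i_t\neq i\},\qquad\text{where }g_0:=0 .
\]
Their intersection is $\{0\}$, because $n\geq2$. The projection $P_i$ onto $U_i$ has a simple description. Cut $\{1,\ldots,N\}$ into intervals, starting a new one at each $t$ with $i_t=i$. Then $P_ig$ vanishes before the first such $t$, and on each later interval it equals the $p$-weighted mean of $g$. In particular, $P_i(\K)\subseteq\K$. We write
\[
\E(g):=\sum_i\norm{g-P_ig}_p^2 .
\]

\begin{lemma}[Resisting oracle]\label{lem:resist}
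Fix an $N$-query method and $R>0$. There are an order and a linear isometry $\Psi:X\to\Hi$ with the following property. Put $x^*:=x_0-R\Psi\bm1$ and $C_i:=x^*+\Psi(U_i)$. On these sets the method follows that order, and the last entry of $\Psi^*(\widehat x-x^*)$ equals $R$.
\end{lemma}

\begin{proof}
We take $\Psi g:=\sum_t\sqrt{p_t}\,g_te_t$, with orthonormal vectors $e_t$ to be chosen. For any order and any such vectors, $g:=\Psi^*(y-x^*)$ satisfies
\[
g_r=R+\ip{y-x_0}{e_r}/\sqrt{p_r}\qquad\text{and}\qquad P_{C_i}(y)=x_0+\Psi(P_ig-R\bm1).
\]
Suppose that $y-x_0$ is orthogonal to $e_t,\ldots,e_N$. Then $g$ equals $R$ on $\{t,\ldots,N\}$, which is a union of intervals for the index $i_t$. So $P_{i_t}g-R\bm1$ vanishes there. Consequently, $P_{C_{i_t}}(y)$ is given by an expression that involves only $y$, $i_1,\ldots,i_t$ and $e_1,\ldots,e_{t-1}$.

Run the method, and answer its $t$-th query by this expression. After that, choose a unit vector $e_t$ orthogonal to $e_1,\ldots,e_{t-1}$ and to $y_1-x_0,\ldots,y_t-x_0$. For $t=N$, choose it orthogonal to $\widehat x-x_0$ as well. At the end, every $y_t-x_0$ is orthogonal to $e_t,\ldots,e_N$, so all the answers were the true projections. The claim on $\widehat x$ follows from the choice of $e_N$.
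\end{proof}

For these sets, $C=\{x^*\}$ and $\norm{x_0-x^*}=R$. If we write $x-x^*=\Psi g+x^\perp$ with $x^\perp\perp\Psi(X)$, then
\begin{equation}\label{eq:split}
\sum_id^2(x,C_i)=\E(g)+n\norm{x^\perp}^2\qquad\text{and}\qquad d^2(x,C)=\norm g_p^2+\norm{x^\perp}^2 .
\end{equation}

\subsection{Extremality of the cyclic order}

The weights $p$ must be chosen before the order is known. We therefore need lower bounds for $\E$ that hold for all orders at once. The first step is a reduction to monotone vectors.

\begin{lemma}\label{lem:cone}
The minimum of $\E$ on $\{g:g_N=1\}$ and its minimum on $\{g:\norm g_p=1\}$ are both attained at points of $\K$.
\end{lemma}

\begin{proof}
The operator $\overline P:=\frac1n\sum_iP_i$ is self-adjoint and positive semidefinite, and it preserves the closed convex cone $\K$. We have $0<\norm{\overline P}<1$, since $\bm1\in U_{i_1}$ and $\bigcap_iU_i=\{0\}$. Also, $\E(g)=n\ip{(\Id-\overline P)g}g_p$.

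Let $e:=(0,\ldots,0,1)\in\K$. The first minimizer is a positive multiple of $(\Id-\overline P)^{-1}e=\sum_{k\geq0}\overline P^ke\in\K$. For the second, note that $\K$ spans $X$, so some $g\in\K$ is not orthogonal to the top eigenspace of $\overline P$. Then $\norm{\overline P}^{-k}\overline P^kg$ converges to a top eigenvector, which lies in $\K$.
\end{proof}

The next lemma is the key step. It bounds the energy of an arbitrary order from below by an expression that belongs to the cyclic order.

\begin{lemma}[Rearrangement]\label{lem:rearr}
For every order and every $g\in\K$, there is $s\in\K$ with $s_N=g_N$ and
\[
\E(g)\geq\sum_{t=1}^Np_t\norm{\bm s_t-g_t\bm1}^2 .
\]
\end{lemma}

\begin{proof}
Let $u_1(t)\geq\cdots\geq u_n(t)\geq0$ be the numbers $(P_1g)_t,\ldots,(P_ng)_t$ in decreasing order, and put $u_k(0):=0$. At most one of these $n$ numbers changes between times $t-1$ and $t$. So at least $k$ of the $k+1$ largest at time $t$ were already present at time $t-1$, which gives
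\begin{equation}\label{eq:interlace}
u_{k+1}(t)\leq u_k(t-1),\qquad1\leq k<n .
\end{equation}
For $2-n\leq r\leq N$, let $I_r:=\{r,\ldots,r+n-1\}\cap\{1,\ldots,N\}$, and define $h_r(t):=u_{t-r+1}(t)$ for $t\in I_r$. Regrouping the terms of $\E$, we obtain
\[
\E(g)=\sum_{t=1}^N\sum_{k=1}^np_t\big(g_t-u_k(t)\big)^2=\sum_r\sum_{t\in I_r}p_t\big(g_t-h_r(t)\big)^2 .
\]
By~\eqref{eq:interlace}, each $h_r$ is nonincreasing. If $r\leq0$, then $0\leq h_r\leq u_{1-r}(0)=0$, so $h_r=0=s_r$.

For $r\geq1$, let $s_r$ be the $p$-weighted mean of $g$ on $I_r$. Both endpoints of $I_r$ are nondecreasing in $r$, so $s\in\K$, and clearly $s_N=g_N$. For $t<t'$ in $I_r$, the increment of $g-h_r$ from $t$ to $t'$ is at least $g_{t'}-g_t\geq0$. Bounding the second moment of $g-h_r$ from below by its variance, we get
\[
\sum_{t\in I_r}p_t\big(g_t-h_r(t)\big)^2\geq\frac{\sum_{t<t'\text{ in }I_r}p_tp_{t'}(g_{t'}-g_t)^2}{\sum_{t\in I_r}p_t}=\sum_{t\in I_r}p_t(g_t-s_r)^2 .
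\]
Summing over $r$ finishes the proof.
\end{proof}

\subsection{Computation of the weights}

\begin{proposition}\label{prop:weights}
Let $0<\varepsilon<1$.
\begin{enumerate}
\item There is a positive probability vector $p$ such that, for every order, $\E(g)\geq(1-\varepsilon)g_N^2/D_N^2$ on $X$.
\item Let $0<\mu<n-1$. There is a positive probability vector $p$ with $p_N\geq(1-\varepsilon)/\Omega_N(\mu)^2$ such that, for every order, $\E(g)\geq\mu\norm g_p^2$ on $X$.
\item We have $1/\Omega_N(\mu)\geq q_n(\mu)^{N-1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): On the set $\{s\in\K:s_N\leq1\}$, consider the nonnegative convex functions $v_t(s):=B_0(\bm s_t)$ for $t<N$ and $v_N(s):=\norm{\bm s_N-\bm1}^2\geq B_0(\bm s_N)$. We have $\max_tv_t(s)\geq D_N^{-2}$, since otherwise $(Ds,D)$ would be feasible for some $D>D_N$. Fact~\ref{fact:alt} gives a probability vector $p^*$ with $\sum_tp^*_tv_t\geq D_N^{-2}$. Put $p_t:=(1-\varepsilon)p_t^*+\varepsilon/N$. If $g\in\K$ and $g_N=1$, then Lemma~\ref{lem:rearr} and~\eqref{eq:B} give
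\[
\E(g)\geq\sum_tp_tv_t(s)\geq(1-\varepsilon)D_N^{-2}.
\]
Lemma~\ref{lem:cone} and homogeneity extend the inequality to all $g$.

(ii): Call a probability vector $p$ \emph{admissible} if $\sum_tp_tB_\mu(\bm s_t)\geq0$ for all $s\in\K$. If $p$ is positive and admissible, then Lemma~\ref{lem:rearr} and~\eqref{eq:B} give, for $g\in\K$,
\[
\E(g)-\mu\norm g_p^2\geq\sum_tp_t\big(\norm{\bm s_t-g_t\bm1}^2-\mu g_t^2\big)\geq\sum_tp_tB_\mu(\bm s_t)\geq0 .
\]
By Lemma~\ref{lem:cone}, the inequality $\E(g)\geq\mu\norm g_p^2$ then holds on $X$. We construct two admissible vectors.

Write $\Omega:=\Omega_N(\mu)$. Let $\varphi_t:=B_\mu(\bm s_t)-1$ for $t<N$, and $\varphi_N:=B_\mu(\bm s_N)-1+\Omega^2$. These are convex functions of $(s_1^2,\ldots,s_N^2)\in\K$, and they cannot all be negative, by the definition of $\Omega$. Fact~\ref{fact:alt} gives a probability vector $p^*$ with
\[
\sum_tp_t^*B_\mu(\bm s_t)\geq1-p_N^*\Omega^2\qquad\text{for all }s\in\K .
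\]
Taking $s=0$ shows that $p_N^*\geq\Omega^{-2}$. Scaling $s$ shows that $p^*$ is admissible.

Next, let $q:=q_n(\mu)$, and set $p_t^\circ:=(1-q^2)q^{2t-2}$ for $t<N$ and $p_N^\circ:=q^{2N-2}$. For $s\in\K$ and $1\leq k\leq n$, put $Y_k:=(\sum_tp_t^\circ s_{t+1-k}^2)^{1/2}$. We have $p^\circ_{t+1}=q^2p^\circ_t$ for $t\leq N-2$, and $p_N^\circ=q^2(p^\circ_{N-1}+p^\circ_N)$ if $N\geq2$. Since $s$ is nondecreasing and vanishes at nonpositive times, it follows that $Y_{k+1}\leq qY_k$. Thus both $Y_k/\rho_k$ and $\rho_k$ are nonincreasing. By~\eqref{eq:rho}, Chebyshev's sum inequality with weights $\rho_k$, and the Cauchy--Schwarz inequality,
\[
\frac1\Lambda\sum_kY_k\leq\sum_k\rho_kY_k\leq\Big(\frac1\Lambda\sum_kY_k^2\Big)^{1/2}.
\]
Minkowski's inequality now yields $\sum_tp_t^\circ B_\mu(\bm s_t)\geq\sum_kY_k^2-\Lambda^{-1}(\sum_kY_k)^2\geq0$. So $p^\circ$ is positive and admissible, and $p:=(1-\varepsilon)p^*+\varepsilon p^\circ$ has the required properties.

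(iii): For $s\in\mathcal S(\mu)$, the admissibility of $p^\circ$ gives $0\leq1-p_N^\circ+p_N^\circ B_\mu(\bm s_N)$. Hence $p_N^\circ\Omega^2\leq1$.
\end{proof}

\subsection{Exact complexity}

We can now prove the main results. All minima below are over $N$-query methods.

\begin{theorem}[Exact complexity without regularity]\label{th:main1}
For all $n\geq2$, $N\geq1$ and $R>0$,
\[
\min\ \sup\ \sum_{i=1}^nd^2(\widehat x,C_i)=\frac{R^2}{D_N^2},
\]
where the supremum is over closed convex sets with $C\neq\emptyset$ and $d(x_0,C)\leq R$. The value does not change if the sets are required to be affine subspaces. Moreover, for each $\lambda>0$ and each of the three assertions of Theorem~\ref{th:upper1}, $D_N$ is the largest number $D$ for which some $N$-query method satisfies that assertion on all instances.
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{th:upper1} with $D=D_N$. Given a method, apply Lemma~\ref{lem:resist} with the weights of Proposition~\ref{prop:weights}(i). By~\eqref{eq:split},
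\[
\sum_id^2(\widehat x,C_i)\geq(1-\varepsilon)R^2/D_N^2,
\]
and $\varepsilon$ is arbitrary. On this instance take $x=x^*$ and $b_i=(\widehat x-P_{C_i}(\widehat x))/\lambda\in N_{C_i}(x^*)$, and let $f_i$ be the indicator function of $C_i$. The left-hand sides in Theorem~\ref{th:upper1}(i) and (ii) are then both equal to $\sum_id^2(\widehat x,C_i)/(2\lambda)$, which proves the last claim.
\end{proof}

\begin{corollary}[Lipschitz functions]\label{cor:lip}
Let $L,R>0$. Consider sums $F=\sum_if_i$ of convex $L_i$-Lipschitz functions, with $\sum_iL_i^2\leq L^2$ and with a minimizer at distance at most $R$ from $x_0$. Among $N$-query methods with a prescribed order, the optimal worst-case value of $F(\widehat x)-\min F$ is exactly $LR/D_N$.
\end{corollary}

\begin{proof}
For the upper bound, combine $f_i\leq e_\lambda f_i+\lambda L_i^2/2$ with Theorem~\ref{th:upper1}(ii) for $\lambda=R/(LD_N)$.

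For the lower bound, take $p$ from Proposition~\ref{prop:weights}(i), and let $g^*$ minimize $\E$ on $\{g:g_N=1\}$ for the prescribed order. Put $L_i:=L\norm{g^*-P_ig^*}_p/\sqrt{\E(g^*)}$. These numbers are fixed before the method is run. The proximal point of $\tau L_id(\cdot,C_i)$ at $y$ is obtained by moving from $y$ towards $P_{C_i}(y)$ by the distance $\min\{\tau L_i,d(y,C_i)\}$. So on the functions $f_i=L_id(\cdot,C_i)$ the method can be simulated with projections, and Lemma~\ref{lem:resist} applies. Write $\Psi^*(\widehat x-x^*)=Rg$, so that $g_N=1$. The optimality condition for $g^*$ gives $\sum_i\ip{g^*-P_ig^*}{g-P_ig}_p=\E(g^*)$. By the Cauchy--Schwarz inequality,
\[
F(\widehat x)-\min F\geq R\sum_iL_i\norm{g-P_ig}_p\geq LR\sqrt{\E(g^*)}\geq\sqrt{1-\varepsilon}\,LR/D_N.\qedhere
\]
\end{proof}

\begin{theorem}[Exact complexity under linear regularity]\label{th:main2}
For all $n\geq2$, $N\geq1$ and $0<\mu<n-1$,
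\[
\min\ \sup\ \inf_{x\in C}\frac{\norm{\widehat x-x}}{\norm{x_0-x}}=\frac1{\Omega_N(\mu)}\geq q_n(\mu)^{N-1},
\]
where the supremum is over $\mu$-regular closed convex sets with $x_0\notin C$. The value does not change if the sets are required to be affine subspaces that meet in a single point.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{th:upper2}. Given a method, apply Lemma~\ref{lem:resist} with the weights of Proposition~\ref{prop:weights}(ii). By~\eqref{eq:split}, the resulting sets are $\mu$-regular and
\[
\norm{\widehat x-x^*}^2\geq p_NR^2\geq(1-\varepsilon)\norm{x_0-x^*}^2/\Omega_N(\mu)^2 .
\]
The final inequality of the statement is Proposition~\ref{prop:weights}(iii).
\end{proof}

For linear subspaces the origin is always feasible, and the relevant task is the one considered in~\cite{ABCL}, namely to compute $P_C(x_0)$. Its complexity is the same.

\begin{corollary}[Linear subspaces]\label{cor:linear}
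Let $x_0\neq0$, $0<c<1$ and $\mu:=(n-1)(1-c)$. Then
\[
\min\ \sup\ \frac{\norm{\widehat x-P_C(x_0)}}{\norm{x_0-P_C(x_0)}}=\frac1{\Omega_N(\mu)},
\]
where the supremum is over closed linear subspaces with Friedrichs number at most $c$ and $x_0\notin C$.
\end{corollary}

\begin{proof}
The upper bound is again Theorem~\ref{th:upper2}. For the lower bound, take $p$ from Proposition~\ref{prop:weights}(ii). Give $\R\times X$ the squared norm $Ma^2+\norm g_p^2$, where $M>0$. For every order, the subspaces $\R\times U_i$ are $\mu$-regular. The projection of $(1,\bm1)$ onto their intersection is $(1,0)$, at distance one.

For $1\leq t\leq N+1$, let $X_t:=\{(a,g):g_r=a\text{ for all }r\geq t\}$. These nested subspaces have $\dim X_t=t$. The projection onto $\R\times U_{i_t}$ maps $X_t$ into itself, and its restriction to $X_t$ depends only on $i_1,\ldots,i_t$.

We build a linear isometry $\Psi:\R\times X\to\Hi$ while the method runs. It maps $X_1=\R(1,\bm1)$ onto $\R x_0$. After the $t$-th query, it maps the line $X_{t+1}\cap X_t^\perp$ to a line orthogonal to $\Psi(X_t)$ and to $y_1,\ldots,y_t$, and also to $\widehat x$ if $t=N$. Then $\Psi^*y_t\in X_t$. As in Lemma~\ref{lem:resist}, each projection onto $C_{i_t}:=\Psi(\R\times U_{i_t})$ can therefore be computed when it is requested. Finally, $\Psi^*\widehat x\in X_N$, so the squared relative error is at least
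\[
d^2\big((1,0),X_N\big)=\min_a\{M(a-1)^2+p_Na^2\}=\frac{Mp_N}{M+p_N}.
\]
Let $M\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\section{Algorithmic consequences}\label{sec:5}

The optimal sequences depend on $N$ and require solving a program. Here we show that arithmetic and geometric progressions do almost as well, and that they generate simple algorithms.

\subsection{The complete graph}

\begin{corollary}[Optimality of the complete graph]\label{cor:complete}
Let $N\geq n$ and consider the method of Theorem~\ref{th:upper1} for the pair~\eqref{eq:linear}.
\begin{enumerate}
\item If $k\geq1$ and $(k+1)n\leq T$, then steps $kn+1,\ldots,(k+1)n$ form one iteration of the complete graph method~\eqref{eq:complete}, with $\theta=2$ and $\tau=2\lambda T$.
\item The output is the weighted average $\widehat x=\sum_t\ell_tx_t/\sum_t\ell_t$, and $\ell_t$ is constant for $n\leq t\leq T$.
\item If $N=N'+\lfloor3n/2\rfloor$, then the estimates of Theorem~\ref{th:upper1} hold with $D\geq D_{N'}$, the optimal constant for $N'$ queries.
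\end{enumerate}
\end{corollary}

\begin{proof}
For $n-1\leq t\leq T$ we have $B_0(\bm s_t)=1$, so $\omega_t=0$. For $n\leq t\leq T$ it follows that $\ell_t=n\kappa$, $\eta_t=0$ and $\nu_t=n(n-1)\kappa^2$. Hence $\tau_t=\tau/(n-1)$, and line~3 of Algorithm~\ref{alg:1} becomes
\[
(n-1)y_t=-\frac2{n\kappa}(ZZ^*\bm S)_{[t]},
\]
where $\bm S$ is the current state. Let $\bm v^k$ be the value of $-\frac2{n\kappa}Z^*\bm S$ after step $kn$. The off-diagonal entries of $ZZ^*$ equal $-1$, and step $kn+h$ adds $n\kappa x_{kn+h}$ to $S_h$. This gives~\eqref{eq:complete} with $x_i^{k+1}=x_{kn+i}$ and $\theta=2$, which is (i). Assertion (ii) holds because $\bm s_N=D\bm1$, so that $\zeta=0$ and $\sum_t\ell_t=nD$. For (iii), Proposition~\ref{prop:D} gives $D=\kappa(N-n+1)\geq\kappa(N'+n/2)\geq D_{N'}$.
\end{proof}

\begin{remark}
The limit formulas of~\cite{ABCL} involve a vector $\bm\alpha$ determined by the graphs. For the complete graph, it is shown there that $\norm{\bm\alpha}^2=(n^2-1)/3$. Thus $\kappa=2/(\sqrt n\norm{\bm\alpha})$, and the same quantity turns out to govern the complexity of the problem.
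\end{remark}

\subsection{A stationary method with the optimal linear rate}

The sequence $s_t=q^{-t}$ satisfies $B_\mu(\bm s_t)=0$ for $t\geq n$ precisely when~\eqref{eq:q} holds. Applying Lemma~\ref{lem:reflect} along this sequence leads to Algorithm~\ref{alg:2}.

\begin{algorithm}[ht]
\caption{Damped complete graph method}\label{alg:2}
\begin{algorithmic}[1]
\State \textbf{let:} $q\in(0,1)$ and $\beta=q^{n-1}(1+q)/(1-q^{n-1})$.
\State $z_t=P_{C_t}(x_0)$ for $t=1,\ldots,n$, and $w_n=\sum_{k=1}^n\rho_kz_{n+1-k}$, with $\rho_k$ as in~\eqref{eq:rho}
\For{$t=n+1,n+2,\ldots$}
\State $x_t=P_{C_{[t]}}(y_t)$, where $y_t=w_{t-1}+\beta(w_{t-1}-z_{t-n})$
\State $z_t=q^nz_{t-n}+(1-q^n)x_t$
\State $w_t=qw_{t-1}+(1-q)x_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence of Algorithm~\ref{alg:2}]\label{th:stationary}
Let $C_1,\ldots,C_n$ be closed convex sets with $C\neq\emptyset$, and let $q\in(0,1)$.
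\begin{enumerate}
\item The sequences $(x_t)$, $(z_t)$ and $(w_t)$ converge weakly to a common point $\overline x\in C$.
\item If the sets are affine subspaces, the convergence is strong and $\overline x=P_C(x_0)$.
\item If the sets are $\mu$-regular and $q\geq q_n(\mu)$, then for all $t>n$,
\[
d(x_t,C)\leq Kq^t\,d(x_0,C)\qquad\text{and}\qquad\norm{z_t-\overline x}\leq Ktq^t\,d(x_0,C),
\]
where $K$ depends only on $n$ and $q$.
\end{enumerate}
\end{theorem}

\begin{proof}
The letter $K$ stands for constants that depend only on $n$ and $q$. Define $\mu$ by~\eqref{eq:q}. In (iii) this can only decrease $\mu$, so regularity is preserved. By induction, $z_t\in C_{[t]}$ and $w_t=\sum_k\rho_kz_{t+1-k}$.

Put $s_t:=q^{-t}$ for $t\geq1$. For $t\geq n$, let $\bm S^t\in\Hi^n$ have the entry $s_rz_r$ in position $[r]$, where $t-n<r\leq t$, and define $V_t(x):=B_\mu(\bm S^t-\bm s_tx)$. For $t>n$, the vector $\bm S^t$ is obtained from $\bm S^{t-1}$ by adding $\ell_tx_t$ in position $[t]$, with $\ell_t=(1-q^n)q^{-t}$. By~\eqref{eq:rho}, $B_\mu(\bm s_{t-1})=B_\mu(\bm s_t)=0$. So Lemma~\ref{lem:reflect} applies with $Q=B_\mu$, $\bm\xi=\bm s_{t-1}$, $\bm\xi'=\bm s_t$ and $\bm X=\bm S^{t-1}$. Since $\Lambda\rho_n=q^{n-1}(1+q)/(1+q^n)$, the point~\eqref{eq:y} is
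\[
\frac{w_{t-1}-\Lambda\rho_nz_{t-n}}{1-\Lambda\rho_n}=y_t .
\]
As $\ip{y_t-x_t}{x_t-x}\geq0$ for $x\in C$, we conclude that
\begin{equation}\label{eq:V}
V_t(x)\leq V_{t-1}(x)\qquad\text{for all }x\in C\text{ and }t>n .
\end{equation}
Let $\pi_k:=\Lambda\rho_k^2$, so that $\sum_k\pi_k=1$, and let $r(x):=\max_{i\leq n}\norm{z_i-x}$. Then $V_n(x)\leq\norm{\bm s_n}^2r(x)^2$. For $x\in C$ and $t\geq n$, \eqref{eq:V} gives
\begin{equation}\label{eq:G}
\sum_{k=1}^n\pi_k\norm{z_{t+1-k}-x}^2-\norm{w_t-x}^2=\frac{V_t(x)}{\norm{\bm s_t}^2}\leq q^{2(t-n)}r(x)^2 .
\end{equation}
The ratios $\pi_k/\rho_k$ are strictly decreasing, so $\psi_k:=\sum_{j\leq k}(\pi_j-\rho_j)$ is positive for $1\leq k<n$, while $\psi_n=0$. Put
\[
\Phi_t(x):=\sum_{k=1}^{n-1}\psi_k\norm{z_{t+1-k}-x}^2,\qquad\Delta_t:=\sum_{k=1}^n\rho_k\norm{z_{t+1-k}-w_t}^2 .
\]
Using $\norm{w_t-x}^2=\sum_k\rho_k\norm{z_{t+1-k}-x}^2-\Delta_t$, we rewrite~\eqref{eq:G} as
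\begin{equation}\label{eq:fejer}
\Phi_t(x)+\Delta_t\leq\Phi_{t-1}(x)+q^{2(t-n)}r(x)^2 .
\end{equation}

(i): By~\eqref{eq:fejer}, we have $\sum_t\Delta_t<\infty$. Also, for $x\in C$, the sequence $(\Phi_t(x))$ converges and
\begin{equation}\label{eq:bounded}
\norm{z_t-x}\leq Kr(x)\qquad\text{for all }t .
\end{equation}
Hence $z_t-z_{t-1}$, $z_t-w_t$ and $z_t-x_t$ tend to zero. It follows that $(\norm{z_t-x})$ converges for each $x\in C$, and that $d(z_t,C_i)\to0$ for each $i$. Fact~\ref{fact:opial} applies.

(ii): After a translation, the sets are linear subspaces. The argument above is valid for arbitrary initial points $z_i\in C_i$. Let $\mathcal T$ be the linear map $(z_1,\ldots,z_n)\mapsto(z_{n+1},\ldots,z_{2n})$ on $C_1\times\cdots\times C_n$. It is power bounded by~\eqref{eq:bounded}, and $\mathcal T^k(\Id-\mathcal T)\to0$ pointwise. So $\mathcal T^k\to0$ pointwise on the closure of the range of $\Id-\mathcal T$. This closure contains $\bm z-\bm1\overline x$, which is the weak limit of $\bm z-\mathcal T^k\bm z$. Since $\mathcal T$ fixes $\bm1\overline x$, the convergence is strong. All updates are affine combinations and $P_CP_{C_i}=P_C$, so $P_C(z_t)=P_C(x_0)$ for all $t$. This identifies the limit.

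(iii): Let $R:=d(x_0,C)$ and $x^*:=P_C(x_0)$. Then $r(x^*)\leq R$, and~\eqref{eq:bounded} gives $\norm{z_t-x^*}\leq KR$. Consequently, $r(u)\leq KR$ whenever $u$ is the projection onto $C$ of a convex combination of the points $z_t$.

The entries of $\frac12(\bm S^{t-1}+\bm S^t)$ have the form $m_iz_i'$, where $\bm m=\frac12(\bm s_{t-1}+\bm s_t)$ and $z_i'\in C_i$. Lemma~\ref{lem:positive} provides $u\in C$ with $r(u)\leq KR$ such that $B_\mu$ is nonnegative at the midpoint of $\bm S^{t-1}-\bm s_{t-1}u$ and $\bm S^t-\bm s_tu$. These two vectors differ by $\ell_t(x_t-u)$ in one position. The parallelogram law and~\eqref{eq:V} yield
\[
\tfrac12(1-1/\Lambda)\,\ell_t^2\norm{x_t-u}^2\leq V_{t-1}(u)+V_t(u)\leq2V_n(u)\leq KR^2 .
\]
This is the first estimate.

By convexity, $d(w_t,C)\leq q\,d(w_{t-1},C)+Kq^tR$, and therefore $d(w_t,C)\leq Ktq^tR$. Now take $u:=P_C(w_t)$. Then~\eqref{eq:G} gives $\Phi_t(u)\leq K(tq^tR)^2$, and~\eqref{eq:fejer} gives $\norm{z_{t'}-u}\leq Ktq^tR$ for all $t'\geq t$. The same bound holds for the weak limit $\overline x$, and the second estimate follows.
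\end{proof}

\begin{corollary}[Optimal linear rate]
Let $q=q_n(\mu)$. There is a constant $K$, depending only on $n$ and $\mu$, such that
\[
q^{N-1}\leq1/\Omega_N(\mu)\leq Kq^N\qquad\text{for all }N\geq1 .
\]
If $\dim\Hi\geq2N+2$, the optimal worst-case value of $d(\widehat x,C)/d(x_0,C)$ over $\mu$-regular sets lies between the same two bounds.
\end{corollary}

\begin{proof}
Work in a space of dimension at least $2N+2$. The last-named value is at least $1/\Omega_N(\mu)\geq q^{N-1}$, by Theorem~\ref{th:main2} for singleton intersections. It is at most $Kq^N$: return $x_N$ from Algorithm~\ref{alg:2} if $N>n$, and $x_0$ otherwise.
\end{proof}

\begin{remark}
In the proof of Theorem~\ref{th:stationary}, formula~\eqref{eq:y} reads $\ell_ty_t=-2S^{t-1}_{[t]}+\frac2{\Lambda-1}\sum_{j\neq[t]}S_j^{t-1}$. Subtracting this from the same formula at time $t+n$, we obtain
\[
y_{t+n}=q^n(y_t-2x_t)+\frac2{\Lambda-1}\sum_{k=1}^{n-1}q^{n-k}x_{t+k}.
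\]
For $q=1$ and $\Lambda=n$, this is the recurrence satisfied by the arguments of the resolvents in~\eqref{eq:complete} with $\theta=2$. As $q\to0$ we have $\Lambda-1\sim2q$, and the recurrence becomes $y_{t+n}=x_{t+n-1}$, the method of cyclic projections.
\end{remark}

\subsection{Specific cases}

We finish by evaluating the optimal rate for subspaces with Friedrichs number $c$, so that $\mu=(n-1)(1-c)$.

\paragraph{Two subspaces} Equation~\eqref{eq:q} becomes $q+1/q=2/c$. With $c=\cos\theta_F$, this gives $q^2=(1-\sin\theta_F)/(1+\sin\theta_F)$, the rate found in~\cite{FG,AC}. For linear subspaces, Algorithm~\ref{alg:2} reduces to $z_t=(1+q^2)P_{C_{[t]}}(z_{t-1})-q^2z_{t-2}$, which is Young's optimal overrelaxation~\cite{Young}.

\paragraph{Three subspaces} Here $q+1/q=1+1/c$, that is,
\[
q=\frac{1+c-\sqrt{(1-c)(1+3c)}}{2c}.
\]

\paragraph{Extreme angles} For fixed $n$, expanding~\eqref{eq:q} gives $q\sim(n-1)c/2$ as $c\to0$, and $q=1-\kappa\sqrt\mu+O(\mu)$ as $\mu\to0$. Table~\ref{tab} compares the optimal rate with those obtained in Pierra's product space~\cite{Pierra}, where the Friedrichs angle $\vartheta$ satisfies $\sin^2\vartheta=\mu/n$~\cite{BGM,RZ}.

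\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
Method & Rate per $n$ projections & Small $\vartheta$ & $n=3$, $c=\frac12$\\
\midrule
Douglas--Rachford~\cite{BBNPW} & $\cos\vartheta$ & $1-\vartheta^2/2$ & $0.816$\\
Simultaneous projections~\cite{RZ} & $\cos^2\vartheta$ & $1-\vartheta^2$ & $0.667$\\
Tuned relaxed projections~\cite{FG} & $\frac{1-\sin\vartheta}{1+\sin\vartheta}$ & $1-2\vartheta$ & $0.268$\\
Algorithm~\ref{alg:2} (optimal) & $q_n(\mu)^n$ & $1-\frac{2\sqrt3\,n}{\sqrt{n^2-1}}\,\vartheta$ & $0.056$\\
\bottomrule
\end{tabular}
\caption{Three product space methods and the optimal rate for $n$ subspaces.}\label{tab}
\end{table}

\section{Conclusions}\label{sec:6}

We have reduced the design of optimal splitting methods for $n$ operators to two extremal problems for real sequences. The main outcomes are the following.
\begin{itemize}
\item The deterministic complexity of convex feasibility is determined exactly for all $n$ and $N$, with and without linear regularity, as is the best gap estimate for~\eqref{eq:P}. Convex sets are no harder than subspaces, and adaptive orders are no better than the cyclic one.
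\item The averaged complete graph method with $\theta=2$ is optimal among all deterministic methods, up to $3n/2$ evaluations.
\item The optimal linear rate is an explicit function of the Friedrichs number. A stationary deformation of the complete graph method attains it on all linearly regular convex sets.
\end{itemize}
These are worst-case statements in high dimension. They do not cover randomized methods, which can have a better dependence on $n$~\cite{WS}. We do not know whether Corollary~\ref{cor:lip} remains true for adaptive orders, or whether the rate $q_n(\mu)$ can be reached without knowing $\mu$.

\end{document}
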